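# Universal Rates for Bipartite and Multipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranking algorithms learn from graded examples to place better items above worse ones. With two grades, their performance is the area under the ROC curve. Most guarantees for this task are uniform over distributions, and do not describe how fast the loss can vanish on a fixed one. For realizable classification that question is settled: the optimal rate is exponential, $1/n$ or arbitrarily slow. We settle it for realizable ranking with any finite number of grades. With two grades, the optimal rate of every class is exponential, $1/n^2$, $o(1/n)$ or arbitrarily slow, so it is never $1/n$. With three grades or more, $1/n$ is the only additional possibility. We characterize each case by an infinite tree. Real-valued scores attain all these rates on countable domains. On an uncountable domain, they can be limited to $1/n^2$ although a pairwise rule makes no error.

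## 1 Introduction

Ordering items by relevance from a graded sample is a basic task in machine learning [11, 8]. In medical screening or credit scoring, for example, a score is judged by the probability that it places a positive case above a negative one. A practitioner who collects more data for such a task follows the *learning curve* of one fixed distribution. Minimax bounds need not describe that curve, since their hardest distribution changes with the sample size.

Bousquet et al. [7] determined the optimal learning curves of realizable classification. Any classifier can serve as a ranker, so their results give upper bounds for ranking. A ranker has more freedom, however. It can put the items it is unsure of in the middle of the list, where they cause an error only when compared with each other.

We determine when this freedom helps and by how much. This yields the optimal learning curve of every class of scoring functions.

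### 1.1 Setting and related work

Let $\mathcal X$ be a Polish space and let $P$ be a distribution on $\mathcal X\times\{0,\dots,m-1\}$, where $m\ge2$ is the number of grades. A *ranking rule* is a map $r:\mathcal X^2\to[0,1]$ with $r(x,x')+r(x',x)=1$. It gives the probability of placing $x$ above $x'$. Its loss is
$$L(r)=\mathbb E\big[\mathbf 1\{Y>Y'\}\,r(X',X)\big],$$
where $(X,Y)$ and $(X',Y')$ are independent with law $P$. A *score* $s:\mathcal X\to\mathbb R$ defines the rule that prefers the larger value and breaks ties evenly. For $m=2$ we have $L(s)=P(Y=0)P(Y=1)(1-\mathrm{AUC}(s))$.

The learner knows a nonempty class of scores $\mathcal F=\{f_\theta:\theta\in\Theta\}$. As in [7], we assume that $\Theta$ is Polish and that $(\theta,x)\mapsto f_\theta(x)$ is Borel. We call $P$ *realizable* if $\inf_{f\in\mathcal F}L(f)=0$. An algorithm maps $n$ independent examples to a rule $\hat r_n$, in a jointly universally measurable way. The rule need not come from $\mathcal F$.

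**Definition 1.** Let $R$ be a positive sequence. The class $\mathcal F$ is *learnable at rate $R$* if one algorithm satisfies $\mathbb E L(\hat r_n)=O(R(n))$ for every realizable $P$. It is *not learnable faster than $R$* if every algorithm satisfies $\limsup_n\mathbb E L(\hat r_n)/R(n)>0$ for some realizable $P$. If both hold, its *optimal rate* is $R$. We also use three related terms.

- The rate is *exponential* if one algorithm satisfies $\mathbb E L(\hat r_n)\le Ce^{-cn}$ for every realizable $P$.
- The optimal rate is $o(1/n)$ if one algorithm satisfies $n\,\mathbb E L(\hat r_n)\to0$ for every realizable $P$, and $\mathcal F$ is not learnable faster than any $R$ with $nR(n)\to0$.
- The rate is *arbitrarily slow* if $\mathcal F$ is not learnable faster than any $R$ with $R(n)\to0$.

Throughout, the constants $C,c>0$ may depend on $P$.

**Trees.** A finite set of graded points is *consistent* if some $f\in\mathcal F$ satisfies $f(x)>f(x')$ for all its elements $(x,y),(x',y')$ with $y>y'$.

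**Definition 2.** Consider an infinite rooted tree, with the root at depth 1, whose edges carry finite sets of graded points. We say that $\mathcal F$ *has* this tree if the union of the sets along every finite path from the root is consistent. We use four types.

| Type | Node at depth $k$ | Edges leaving the node |
|---|---|---|
| VCL | $x_1,\dots,x_k$ | all $2^k$ labelings by $\{0,1\}$ |
| star | $x_1,\dots,x_k$ and a centre $b\in\{0,1\}^k$ | $k$ labelings, the $i$-th being $b$ with $b_i$ flipped |
| swap | $x,x'$ | the labelings $(1,0)$ and $(0,1)$ |
| anchored | $x$, and a point $z$ common to all nodes | $\{(z,1),(x,0)\}$ and $\{(z,1),(x,2)\}$ |

A VCL tree contains a star tree. A star tree contains a swap tree: from depth 3 on, two points of each node share their centre label, and the two edges that flip them form a swap.

Let $\mathcal H=\{\mathbf 1\{f>t\}:f\in\mathcal F,\ t\in\mathbb R\}$ and $\mathrm{er}(g)=P(g(X)\ne Y)$. A set with labels in $\{0,1\}$ is consistent exactly when $\mathcal H$ realizes it. Our VCL trees are therefore the Vapnik–Chervonenkis–Littlestone trees of $\mathcal H$.

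**Lemma 1** (From [7]). *If $\mathcal F$ has no VCL tree, there is a classification algorithm with $\mathbb E\,\mathrm{er}(\hat g_n)\le C/n$ for every $P$ on $\mathcal X\times\{0,1\}$ such that $\inf_{h\in\mathcal H}\mathrm{er}(h)=0$.*

**Related work.** Agarwal et al. [1] proved uniform convergence bounds for the AUC, and Agarwal and Roth [2] studied which classes are uniformly learnable. Clémençon, Lugosi and Vayatis [8] obtained rates between $n^{-1/2}$ and $n^{-1}$, up to logarithms, for VC classes under noise conditions. Ranking with more than two grades is studied in [9], and reductions to classification are given in [6, 3].

Universal rates were introduced in [7], following the individual lower bounds of [4]. They have since been found for multiclass and partial concept classes [16], for regression [5] and for active learning [13]. Star trees come from [13] and extend the star number of [14]. To our knowledge, universal rates for ranking have not been characterized.

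Lemma 1 gives the upper bound $O(1/n)$, and our exponential bound for two grades is the argument of [7, 16] applied to pairs. The rates in between do not follow from classification, where no optimal rate lies strictly between exponential and $1/n$.

### 1.2 Contributions

We classify the optimal rates of realizable ranking for every class $\mathcal F$ and every finite $m$. In Section 2 we introduce a generic ranker made of a classifier and a *refiner*, which orders the points within each predicted class. Two choices of refiner give the rates $1/n^2$ and $o(1/n)$.

Theorem 1 in Section 3 states the classification. It implies that whenever the optimal classification rate of $\mathcal H$ is $1/n$, bipartite ranking is strictly faster. It also identifies the only way in which extra grades can remove this advantage. Theorem 2 compares scores with general ranking rules.

Section 4 gives the structure of the proof, and Section 5 shows that all the cases occur.

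## 2 Generic two-stage rankers

Let $m=2$. Our generic algorithm has three steps.

1. Train a classifier $\hat g:\mathcal X\to\{0,1\}$ on one half of the sample.
2. Train a refiner $D:\mathcal X\to[-1,1]$ on the other half.
3. Output the score $\hat s=3\hat g+D$.

We describe each component as a function of a sample of size $n$.

**Classifier.** We take the majority vote of three copies of the algorithm of Lemma 1, trained on disjoint thirds of the sample.

**Games.** Both refiners use the game method of [7], which we describe for all four types of tree. In round $k$, an opponent proposes a node $q$ of depth $k$, and the learner answers with one of its edges. In the anchored game, the opponent first names $z$. The learner wins as soon as the union of its edges is inconsistent.

If $\mathcal F$ has no tree of the given type, the learner has a winning strategy (Appendix B). We write $a_\pi(q)$ for its answer at position $\pi$. The *depth* of $\pi$ is the index of the next round.

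We let the data play the opponent. At a position $\pi$ of depth $k$, we read a block of fresh examples. The block *refutes* $\pi$ in the following cases.

- **VCL** ($k$ examples): the answer to $(X_1,\dots,X_k)$ is $(Y_1,\dots,Y_k)$.
- **Star** ($k$ examples): for some $i$, the answer to the block with $Y_i$ flipped is edge $i$.
- **Swap** (two examples): the answer to $(X_1,X_2)$ is $(Y_1,Y_2)$.
- **Anchored at a grade $j$** (one example, any $m$): $Y\neq j$, and the answer to $X$ gives it the grade $2\cdot\mathbf 1\{Y>j\}$. Here we first wait for an example of grade $j$ and take its point as $z$.

If the block refutes $\pi$, we play the corresponding round. Otherwise we stay at $\pi$. Let $\pi_t$ be the position after reading $t$ examples. A position is *safe* if a fresh block refutes it with probability zero.

**Lemma 2.** *Suppose that $\mathcal F$ has no tree of the given type and that $P$ is realizable. In the anchored case, suppose also that $P(Y=j)>0$. Then, almost surely, $\pi_t$ is eventually equal to a safe position $\pi_\infty$.*

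**Certification refiner (CE).** This refiner uses the star game. Let $\pi$ have depth $k$ and let $S$ be a sample. We say that $(\pi,S)$ *certifies* label $b$ at $x$ if there are an index $i$ and a node $q$ such that:

- the $i$-th labeled point of $q$ is $(x,b)$;
- its other labeled points are $k-1$ examples of $S$ with distinct indices;
- $a_\pi(q)=i$.

Let $t=\lfloor\sqrt{n/2}\rfloor$. We train $t$ independent copies of $\pi_t$ and keep the remaining examples as $S$. Then
$$D(x)=\mathbf 1\{\text{more than }t/2\text{ copies certify }1\text{ at }x\}-\mathbf 1\{\text{more than }t/2\text{ copies certify }0\text{ at }x\}.$$

**Shattering refiner (SH).** This refiner uses the VCL game. Let $\pi$ have depth $d$. A list of labeled points is *admissible* if no $d$ of its entries $(x_1,y_1),\dots,(x_d,y_d)$, with distinct indices and in any order, satisfy $a_\pi(x_1,\dots,x_d)=(y_1,\dots,y_d)$.

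A list $S$ *frees* a tuple of points if appending any binary labeling of the tuple to $S$ gives an admissible list. For $W\in\mathcal X^d$, let $\rho(S,W)$ be the largest $k\ge0$ such that $S$ frees $(W_1,\dots,W_k)$. We set $\rho(S,W)=-1$ if $S$ is not admissible. No $d$-tuple is freed, so $-1\le\rho\le d-1$.

We cut the sample into three parts of size $N=\lfloor n/3\rfloor$. The first gives $\pi=\pi_N$. The second is a list $S_N$. The points of the third form $J=\lfloor N/d\rfloor$ tuples $W^1,\dots,W^J$. Writing $+$ for appending, we set
$$D(x)=\frac1{dJ}\sum_{l\le J}\Big[\rho\big(S_N+(x,1),W^l\big)-\rho\big(S_N+(x,0),W^l\big)\Big].$$
Inferring a label from the tuples that remain shattered is an idea of Hanneke [12], also used in [13]. We use it to order points rather than to save label queries.

## 3 Optimal rates for every class

**Theorem 1.** *Let $m\ge2$. The optimal rate of $\mathcal F$ is given by the first of the following cases that applies.*

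1. *If $\mathcal F$ has a VCL tree, the rate is arbitrarily slow.*
2. *If $m\ge3$ and $\mathcal F$ has an anchored tree, the optimal rate is $1/n$.*
3. *If $\mathcal F$ has a star tree, the optimal rate is $o(1/n)$.*
4. *If $\mathcal F$ has a swap tree, the optimal rate is $1/n^2$.*
5. *Otherwise, the rate is exponential.*

*The lower bounds hold for all ranking rules. The upper bounds in cases 2–4 are attained by scores.*

The exponential rate can be improved only in degenerate cases. Suppose that $\{(x,1),(x',0),(z,b)\}$ and $\{(x,0),(x',1),(z,b)\}$ are both consistent. Give their elements the masses $1/4,1/4,1/2$. With probability $2^{-n}$ only $z$ is observed, so the expected loss averaged over the two distributions is at least $2^{-n}/32$.

**Two grades versus three.** With two grades, a doubtful point can be placed between the two classes. With three grades, it may belong either above or below a middle class of constant mass. It then has no harmless position. Anchored trees describe this situation, and Theorem 1 shows that further grades create no other obstacle.

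**Scores versus rules.** The rule we use in case 5 need not be transitive. The next result shows when a score can replace it.

**Theorem 2.** *(a) If $\mathcal X$ is countable, scores attain the exponential rate in case 5.*

*(b) For $m=2$, there is a class on an uncountable domain for which one fixed total order has zero loss under every realizable distribution, while the optimal rate among algorithms that output scores is $1/n^2$.*

## 4 Learning curve analysis

The analysis of the two-stage ranker needs one property of each component.

**Property 1.** The classifier satisfies $\mathbb E[\mathrm{er}(\hat g)^2]\le C/n^2$.

**Property 2** (with rate $\beta_n$). There is a random set $B\subseteq\mathcal X\times\{0,1\}$ with $\mathbb E P(B)\le\beta_n$ such that the following holds almost surely. Two fresh examples with $Y>Y'$ satisfy $D(X)>D(X')$, unless both lie in $B$.

The set $B$ is used only in the analysis. It may depend on $P$ and on auxiliary randomness independent of the classifier and of the test examples.

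**Lemma 3.** *If the two components are trained on independent samples of size $n$ and satisfy Properties 1 and 2, then $\mathbb E L(\hat s)\le C/n^2+2\sqrt C\beta_n/n$.*

*Proof.* Let $Y>Y'$. If both examples are classified correctly, then $\hat s(X)-\hat s(X')\ge1$. If exactly one is misclassified, then $\hat g(X)=\hat g(X')$ and $D$ decides. An error then requires the other example to lie in $B$. Hence $L(\hat s)\le\mathrm{er}(\hat g)^2+2\,\mathrm{er}(\hat g)P(B)$ almost surely. We conclude by independence and Jensen's inequality. ∎

The remaining steps are proved in the appendices. Lemmas 4–7 hold for every realizable $P$.

**Lemma 4.** *If $m=2$ and $\mathcal F$ has no VCL tree, the classifier satisfies Property 1.*

**Lemma 5.** *Let $m=2$. (a) If $\mathcal F$ has no star tree, CE satisfies Property 2 with $\beta_n=O(1/n)$. (b) If $\mathcal F$ has no VCL tree, SH satisfies Property 2 with $\beta_n\to0$.*

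**Lemma 6.** *If $m=2$ and $\mathcal F$ has no swap tree, the rate is exponential.*

For $j\le m-2$, let $L_j$ be the loss of the bipartite problem with labels $\mathbf 1\{Y>j\}$. Since $L_j\le L$, that problem is realizable.

**Lemma 7.** *If $\mathcal F$ has no anchored tree, rules $\hat r^{(j)}$ for these bipartite problems can be combined, using the sample, into a rule $\hat r$ with*
$$\mathbb E L(\hat r)\le\sum_j\mathbb E L_j(\hat r^{(j)})+Ce^{-cn}.$$
*If the $\hat r^{(j)}$ are scores, so is $\hat r$.*

**Lemma 8.** *The class $\mathcal F$ is not learnable faster than:*

- *any $R$ with $R(n)\to0$, if it has a VCL tree;*
- *$1/n$, if $m\ge3$ and it has an anchored tree;*
- *any $R$ with $nR(n)\to0$, if it has a star tree;*
- *$1/n^2$, if it has a swap tree.*

**Proof of Theorem 1.** Lemma 8 gives all the lower bounds.

In case 2, let $\hat g_j$ be the classifier of Lemma 4 for the labels $\mathbf 1\{Y>j\}$. The score $\sum_j\hat g_j(X)$ equals $Y$ except with probability $O(1/n)$, so its expected loss is $O(1/n)$.

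For $m=2$, cases 3 and 4 follow from Lemmas 3–5, and case 5 is Lemma 6. For $m\ge3$, there is no anchored tree in cases 3–5, so Lemma 7 transfers these bounds. ∎

## 5 Examples

| Class $\mathcal F$ | $m=2$ | $m\ge3$ |
|---|---|---|
| any finite class, such as the coordinates of $\mathbb R^d$ | exponential | exponential |
| indicators of intervals of $\mathbb R$ | $1/n^2$ | $1/n^2$ |
| distances $x\mapsto-\lvert x-\theta\rvert$ on $\mathbb R$ | $1/n^2$ | $1/n$ |
| indicators of halfspaces of $\mathbb R^d$, $d\ge2$ | $o(1/n)$ | $o(1/n)$ |
| linear scores on $\mathbb R^d$, $d\ge2$ | $o(1/n)$ | $1/n$ |
| continuous functions on $[0,1]$ | arbitrarily slow | arbitrarily slow |

The last class has a VCL tree. The others have none, because $\mathcal H$ has finite VC dimension. A finite class has no swap or anchored tree, since distinct paths of equal length need distinct functions. Indicators have no anchored tree, since they take only two values.

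**Intervals and distances.** To build a swap tree, keep an open range of possible left endpoints and a disjoint open range of right endpoints. Propose their midpoints, and halve both ranges according to the answer.

There is no star tree. Some edge at depth 2 would contain a positive point $p$. Below it, a node of depth 5 has three points with the same centre label, two of which lie on the same side of $p$. One edge labels the nearer of these two by 0 and the farther by 1, which is inconsistent.

For distances, take $z=0$. A point $x>0$ is ranked above $z$ exactly when $\theta>x/2$, so bisection gives an anchored tree.

**Halfspaces and linear scores.** It suffices to take $d=2$. The parameter $(a,b)$ labels $(u,v)$ by $\mathbf 1\{v-au>b\}$. Thus $(u,v)$ is positive when the parameter lies below the line $b=v-ua$.

Any nonempty open set of parameters contains an arc of a concave parabola. Propose the $k$ points that correspond to $k$ tangents of this arc, with centre $(1,\dots,1)$. Just above the $i$-th point of tangency, an open set of parameters flips label $i$ only. Repeating this inside each such set gives a star tree.

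For linear scores, comparing $(1,v)$ with $z=(0,0)$ bisects $a$. This gives an anchored tree.

## 6 Perspectives

We determined the optimal learning curves of realizable ranking with finitely many grades. There are four kinds for two grades and five for more.

Our algorithms rely on winning strategies in infinite games, so they are not efficient in general. It would be useful to find an efficient $o(1/n)$ ranker for linear scores. On uncountable domains, we do not know which classes admit exponential rates with scores. Finally, Lemma 7 uses the finiteness of $m$ in an essential way. The classification for real-valued grades remains open, as does the case of noisy labels.

## A Outline

- Appendix B treats the games and the classifier (Lemmas 2 and 4).
- Appendix C analyzes the two refiners (Lemma 5).
- Appendix D proves the exponential bounds (Lemmas 6 and 7).
- Appendix E proves the lower bounds (Lemma 8).
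- Appendix F compares scores with rules (Theorem 2).

## B Games and classifier

### B.1 Proof of Lemma 2

We use [7, Theorem B.1]. It concerns infinite games in which the opponent's moves lie in Polish spaces and the learner's moves lie in countable sets. If the learner's winning set is coanalytic, and each of its wins is decided after finitely many rounds, then one player has a universally measurable winning strategy.

In our games, the consistent plays of a given length form the projection along $\Theta$ of a Borel set. The learner's winning set is therefore coanalytic, and the theorem applies. A winning strategy for the opponent would unroll into a tree of the given type, so the learner is the winner. The algorithms built from its strategy use only finite searches and compositions, which preserve universal measurability.

A fixed $f$ fails to order $n$ examples strictly according to their grades with probability at most $2n^2L(f)$. By realizability, almost surely every finite part of the data is consistent. This remains true after merging adjacent grades.

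Each edge that we play consists of examples from the data, with merged grades in the anchored game. The play thus stays consistent. Since the strategy is winning, only finitely many rounds are played.

From an unsafe position, one of the subsequent independent blocks almost surely refutes it. The last position is therefore safe. ∎

### B.2 Proof of Lemma 4

We first show that $\inf_{h\in\mathcal H}\mathrm{er}(h)=0$. If $P(Y=0)=0$, let the threshold tend to $-\infty$. Otherwise take $0<\varepsilon<P(Y=0)$ and $f\in\mathcal F$ with $L(f)\le\varepsilon^2$. Set
$$t=\inf\{u:P(Y=0,f(X)>u)\le\varepsilon\}.$$
Then $P(Y=0,f(X)>t)\le\varepsilon\le P(Y=0,f(X)\ge t)$.

The probability that two independent variables are inverted is at least the product of their tails at any threshold (see, e.g., [15, Appendix G.1]). Here this reads
$$L(f)\ge\tfrac12\,P(Y=1,f(X)\le t)\,P(Y=0,f(X)\ge t).$$
Hence $P(Y=1,f(X)\le t)\le2\varepsilon$ and $\mathrm{er}(\mathbf 1\{f>t\})\le3\varepsilon$. So Lemma 1 applies.

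Let $e_1,e_2,e_3$ be the errors of the three independent copies. Their majority has error at most $\sum_{i<j}\min(e_i,e_j)$. The square of this sum is at most $3\sum_{i<j}e_ie_j$, whose expectation is $O(1/n^2)$. ∎

## C Analysis of the refiners

### C.1 Certification: proof of Lemma 5(a)

Fix a safe position $\pi$ of depth $k$, an independent sample $S$ of size $N$, and a fresh example $(X,Y)$.

*The wrong label is almost surely not certified.* Certifying $1-Y$ at $X$ gives a node $q$ with $a_\pi(q)=i$ that is obtained from $k$ independent examples by flipping the $i$-th label. These examples refute $\pi$. This has probability zero for each of the finitely many choices of indices.

*The right label fails to be certified with probability at most $k/(N+1)$.* Consider the $N+1$ examples together. Any $k$ of them form a node $q$, and the example in position $a_\pi(q)$ has its label certified by the others. So fewer than $k$ examples are uncertified by the remaining $N$. The claim follows by exchangeability.

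By Lemma 2, there is a $d$ such that, for all large $t$, the position $\pi_t$ is safe and has depth at most $d$ with probability at least $0.9$. Call such a copy *good*. Let $G$ be the event that at least $3t/4$ copies are good. Hoeffding's inequality gives $\mathbb P(G^c)\le e^{-t/25}$.

On $G$, no majority certifies the wrong label, so $(2Y-1)D(X)\in\{0,1\}$ almost surely. We may therefore take $B=\{(x,y):D(x)=0\}$ on $G$, and the whole space off $G$.

On $G$, the equality $D(X)=0$ requires at least $t/4$ good copies to fail to certify $Y$. By Markov's inequality,
$$\mathbb E P(B)\le\frac{4d}{N+1}+e^{-t/25}.$$
Since $N\ge n/2$ and $t=\lfloor\sqrt{n/2}\rfloor$, this is $O(1/n)$. ∎

### C.2 Shattering: proof of Lemma 5(b)

First fix a safe position $\pi$ of depth $d$. Extend $S_N$ to an infinite i.i.d. list $S_\infty$, which is almost surely admissible. Let $W$ be an independent tuple of $d$ points, and let $(X,Y)$ be a fresh example.

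The function $\rho(S,W)$ does not depend on the order of $S$, and it cannot increase when $S$ grows. Admissibility involves only $d$ entries at a time, so $\rho(S_N,W)$ decreases to $\rho(S_\infty,W)$. By bounded convergence,
$$\varepsilon_N:=\frac1J\sum_{l\le J}\big[\rho(S_N,W^l)-\rho(S_\infty,W^l)\big]\longrightarrow0\quad\text{in }L^1.\tag{1}$$

*The right label removes no freedom in the limit.* The variable $\rho(S_\infty+(X,Y),W)$ is at most $\rho(S_\infty,W)$ and has the same law. The two are thus almost surely equal, and
$$\rho(S_N+(X,Y),W)\ge\rho(S_\infty+(X,Y),W)=\rho(S_\infty,W)\quad\text{a.s.}\tag{2}$$

*The wrong label removes some.* Let $k^\star\in\{0,\dots,d-1\}$ be the largest value that $\rho(S_\infty,W)$ takes with positive probability, and let $\kappa>0$ be that probability. Consider the events
$$E_N=\big\{\rho(S_\infty,W)=k^\star,\ \ \rho(S_N+(X,1-Y),W)\ge k^\star\big\}.$$
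They decrease with $N$. On their intersection, $S_\infty+(X,1-Y)$ frees $(W_1,\dots,W_{k^\star})$. By (2), so does $S_\infty+(X,Y)$, almost surely. Hence $S_\infty$ frees $(W_1,\dots,W_{k^\star},X)$. This has probability zero by the definition of $k^\star$, so $\mathbb P(E_N)\to0$.

The Hewitt–Savage zero-one law gives $\mathbb P(\rho(S_\infty,W)=k^\star\mid S_\infty)=\kappa$ almost surely. We apply the law of large numbers conditionally on $S_\infty$, and Markov's inequality to the events $E_N$. As $J\to\infty$, we obtain
$$A_N:=\frac1J\sum_{l\le J}\mathbf 1\big\{\rho(S_\infty,W^l)=k^\star>\rho(S_N+(X,1-Y),W^l)\big\}\longrightarrow\kappa\quad\text{in probability}.\tag{3}$$

*The set $B$.* Define the margin
$$M(x,y)=d\,(2y-1)D(x)=\frac1J\sum_{l\le J}\big[\rho(S_N+(x,y),W^l)-\rho(S_N+(x,1-y),W^l)\big].$$
By (2) and monotonicity, the $l$-th term of $M(X,Y)$ is at least $\rho(S_\infty,W^l)-\rho(S_N,W^l)$. It is at least 1 when the $l$-th indicator in (3) equals 1. Therefore
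$$M(X,Y)\ge A_N-\varepsilon_N\ge-\varepsilon_N\quad\text{a.s.}$$

Let $B=\{(x,y):M(x,y)\le\varepsilon_N\}$. For $Y>Y'$ we have
$$d\,(D(X)-D(X'))=M(X,Y)+M(X',Y').$$
This is positive unless both examples lie in $B$. Moreover, (1) and (3) give
$$b_N(\pi):=\mathbb E P(B)\le\mathbb P(A_N\le2\varepsilon_N)\longrightarrow0.$$

*The trained position.* Realize all the positions $\pi_N$ on one infinite stream, independent of the other data. When $\pi_N$ is unsafe, let $B$ be the whole space. Then
$$\mathbb E P(B)\le\mathbb P(\pi_N\ne\pi_\infty)+\mathbb E\,b_N(\pi_\infty).$$
This tends to zero by Lemma 2 and bounded convergence. ∎

## D Exponential bounds

The next lemma is the batch size selection of [7, Section 4], written for our games.

**Lemma 9.** *In the swap and anchored games, under the assumptions of Lemma 2, one can compute a list of positions from $n$ examples such that, with probability at least $1-Ce^{-cn}$, a strict majority of them are safe.*

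*Proof.* Let $\varphi(\pi)$ be the probability that a fresh block refutes $\pi$. An anchored run that has not found its anchor is treated as refuted by every test block.

For each $t\le n/2$, cut the first half of the sample into $\lfloor n/(2t)\rfloor$ runs of length $t$. Test the resulting copies of $\pi_t$ on all the blocks of the second half. Return the copies for the smallest $t$ at which fewer than a quarter are refuted, or any list if there is no such $t$.

By Lemma 2, some $t^\star$ satisfies $\mathbb P(\varphi(\pi_{t^\star})>0)\le1/8$. Choose $\varepsilon>0$ with $\mathbb P(0<\varphi(\pi_t)\le\varepsilon)\le1/8$ for all $t\le t^\star$. Blocks have size at most 2. By Hoeffding's inequality and a union bound, the following hold with probability at least $1-Ce^{-cn}$:

- fewer than a quarter of the copies of $\pi_{t^\star}$ are unsafe;
- for each $t\le t^\star$, fewer than a quarter of the copies have $0<\varphi\le\varepsilon$;
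- for each $t\le t^\star$, every copy with $\varphi>\varepsilon$ is refuted, and no safe copy is.

The selected $t$ is then at most $t^\star$. Fewer than a quarter of its copies have $\varphi>\varepsilon$, and fewer than a quarter have $0<\varphi\le\varepsilon$. ∎

**Proof of Lemma 6.** Say that $\pi$ *prefers* $x$ to $x'$ if $a_\pi(x,x')=(0,1)$ and $a_\pi(x',x)=(1,0)$. This relation is asymmetric. A safe position almost surely does not answer with the true labels. It therefore prefers $X$ to $X'$ almost surely on $\{Y>Y'\}$.

Rank a pair as a strict majority of the list of Lemma 9 prefers, and evenly if there is no such majority. The loss is zero on the event of Lemma 9. ∎

**Proof of Lemma 7.** Let $j_1<\dots<j_K$ be the grades seen in the sample. For each $l$, apply Lemma 9 to the game anchored at $j_l$. Let $u_l(x)=1$ if a strict majority of the positions answer $x$ with grade 0, and let $u_l(x)=0$ otherwise.

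Except with probability $Ce^{-cn}$, all grades of positive mass are seen, and for every $l$,
$$u_l(X)=\mathbf 1\{Y>j_l\}\quad\text{almost surely on }\{Y\ne j_l\}.$$
We work on this event. Let $U=\sum_lu_l$. If $Y=j_a$, then $U(X)\in\{a-1,a\}$. Thus $Y=j_a>Y'=j_b$ implies
$$U(X)\ge a-1\ge b\ge U(X').$$
Equality holds only if $a=b+1$ and $U(X)=U(X')=b$.

Rank by $U$. Break a tie at a value $l\in\{1,\dots,K-1\}$ with $\hat r^{(j_l)}$, and leave other ties even. Every error is then an error of some $\hat r^{(j_l)}$ on a pair with $Y>j_l\ge Y'$. This proves the bound.

If the $\hat r^{(j)}$ are scores, map them increasingly into $(0,1)$ and add the relevant one to $U$. ∎

## E Lower bounds

We prove Lemma 8 by choosing a random path and applying Fatou's lemma, as in [4, 7]. Fix an algorithm.

### E.1 Swap, star and VCL trees

Take integers $w_i\ge2$ and positive masses $p_i$ that sum to 1. We build a random path $\omega$ in stages. At stage $i$, we follow first edges until the node offers $w_i$ points of the kind below, which we call *slots*. We then draw an edge at random.

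- **Swap.** Here $w_i=2$, and we choose either edge uniformly.
- **Star.** The slots are $w_i$ points with the same centre label, which exist at depth at least $2w_i$. We flip one of them uniformly.
- **VCL.** The slots are the first $w_i$ points. We label them independently and uniformly, and label the other points 0.

Given the earlier stages, the labels of the slots are exchangeable. Two given slots receive different labels with probability $q_i$, equal to $1$, $2/w_i$ and $1/2$ in the three cases.

Let $P_\omega$ put mass $p_i/w_i$ on each labeled slot of stage $i$. Some $f\in\mathcal F$ orders the first $i$ stages correctly, and it has loss at most $2\sum_{l>i}p_l$. Hence every $P_\omega$ is realizable.

Let $n_i\to\infty$ satisfy, for $i\ge2$,
$$n_i\Big(\frac{2p_i}{w_i}+\sum_{l>i}p_l\Big)\le\frac12.\tag{4}$$
Let $\ell_i(\omega)$ be the contribution to $\mathbb E L(\hat r_{n_i})$ of the pairs of slots of stage $i$. Counting the pairs with different labels gives $\ell_i(\omega)\le p_i^2q_i/2$.

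Generate the sample by drawing slot indices independently of $\omega$. Fix two slots of stage $i$. By (4), with probability at least $1/2$ the sample avoids these two slots and all later stages. On that event, exchanging their labels changes neither the sample nor their two points. By exchangeability, given that their labels differ, the rule misorders them with probability $1/2$. Therefore
$$\mathbb E\,\ell_i(\omega)\ge\binom{w_i}2\Big(\frac{p_i}{w_i}\Big)^2\frac{q_i}4\ge\frac{p_i^2q_i}{16}.$$

The ratios $\ell_i/(p_i^2q_i)$ are bounded. The reverse Fatou lemma thus gives one path $\omega$ such that, under $P_\omega$,
$$\limsup_i\frac{\mathbb E L(\hat r_{n_i})}{p_i^2q_i}\ge\frac1{16}.\tag{5}$$

For a swap tree, take $p_i=2^{-i}$ and $n_i=2^{i-2}$. Then (4) holds and $p_i^2q_i=1/(16n_i^2)$.

For the other two trees, set $w_1=2$ and $p_2=1/4$. Given $p_i$ with $i\ge2$, choose $n_i\ge1/p_i$ such that $n_iR(n_i)\le p_i$ in the star case, or $R(n_i)\le p_i^2$ in the VCL case. Then set
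$$w_i=\lceil8n_ip_i\rceil\le9n_ip_i,\qquad p_{i+1}=\frac1{8n_i}\le\frac{p_i}8.$$
Give the remaining mass to stage 1. Both terms in the parentheses of (4) are at most $1/(4n_i)$, so (4) holds.

In the star case, $p_i^2q_i\ge2p_i/(9n_i)\ge2R(n_i)/9$. In the VCL case, $p_i^2q_i\ge R(n_i)/2$. In all three cases, (5) gives the claim.

### E.2 Anchored trees

Choose a uniformly random path. Put mass $1/2$ on $(z,1)$ and mass $2^{-i-1}$ on the graded point $(x_i,y_i)$ of depth $i$. This distribution is realizable, as above.

With probability at least $1/2$, a sample of size $n_i=2^{i-1}$ avoids all depths from $i$ on. Given this event, $y_i$ is uniform on $\{0,2\}$ and independent of the sample and of $x_i$.

The pair $\{z,x_i\}$ thus contributes at least $2^{-i-4}=1/(32n_i)$ to the expected loss, on average over the path. It never contributes more than $2^{-i-2}$. The reverse Fatou lemma gives a path with $\limsup_in_i\,\mathbb E L(\hat r_{n_i})\ge1/32$. ∎

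## F Scores versus rules

### F.1 Proof of Theorem 2(a)

By Lemma 7 we may assume $m=2$. Enumerate $\mathcal X=\{x_1,x_2,\dots\}$. Let $\mathcal G$ be the set of labelings in $\{0,1\}^{\mathcal X}$ whose finite restrictions are all consistent. This set is compact and contains $\mathcal H$. A *chain* is a set of labelings that is totally ordered pointwise.

*The set $\mathcal G$ is a countable union of chains.* This is a case of the open graph dichotomy [10], and we include the argument. Call a finite partial labeling *small* if its extensions in $\mathcal G$ are covered by countably many chains. Let $\mathcal G'$ consist of the labelings in $\mathcal G$ with no small restriction. There are countably many finite partial labelings, so $\mathcal G\setminus\mathcal G'$ is covered by countably many chains.

If $\sigma$ is not small, its extensions in $\mathcal G'$ therefore do not form a chain. Two of them label some pair $(x,x')$ by $(1,0)$ and by $(0,1)$. The two corresponding extensions of $\sigma$ are not small, and in particular they are consistent. If the empty labeling were not small, repeating this step would build a swap tree. This proves the claim.

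*Each chain is ranked by one score.* For a chain $\mathcal C$, define
$$I(x)=\{i:\text{some }g\in\mathcal C\text{ has }g(x)=1\text{ and }g(x_i)=0\},\qquad s_{\mathcal C}(x)=\sum_{i\in I(x)}2^{-i}.$$
Suppose that $g\in\mathcal C$ has $g(x)=1$ and $g(x')=0$. Any $g'\in\mathcal C$ with $g'(x')=1$ satisfies $g'\ge g$, so $I(x')\subseteq I(x)$. The index of $x'$ belongs to $I(x)$ but not to $I(x')$. Hence $s_{\mathcal C}(x)>s_{\mathcal C}(x')$.

*The algorithm.* Let $s_1,s_2,\dots$ be the scores of the chains that cover $\mathcal G$. Every finite set of atoms of a realizable $P$ is consistent. By compactness, one labeling in $\mathcal G$ agrees with all the atoms. So there is a first index $k$ with $L(s_k)=0$.

Output the first score that orders the sample strictly according to its labels. Almost surely $s_k$ does so. Each $s_l$ with $l<k$ does so with probability at most $(1-L(s_l))^{\lfloor n/2\rfloor}$. The expected loss is thus exponentially small. ∎

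### F.2 Proof of Theorem 2(b)

Let $\mathcal X$ be the set of finite sequences $(t_1,c_1,\dots,t_{i-1},c_{i-1},t_i,j)$ with
$$i\ge1,\qquad t_l\in\mathbb R,\qquad c_l\in\{\tfrac12,\tfrac32,\tfrac52\},\qquad j\in\{0,1,2,3\}.$$
Order $\mathcal X$ lexicographically. For each infinite sequence $\theta=(t_1,c_1,t_2,c_2,\dots)$, let $f_\theta(x)=\mathbf 1\{x>\theta\}$.

In every consistent pair with different labels, the positive point is the larger one. The lexicographic order therefore has zero loss under every realizable distribution. There is no star tree, so scores attain the rate $1/n^2$ by Lemmas 3–5.

For the lower bound, fix an algorithm that outputs scores. Draw all the $t_i$ uniformly in $[0,1]$ and all the $c_i$ uniformly, independently of each other. Stage $i$ has mass $2^{-i}$. With $v=(t_1,\dots,c_{i-1})$, this mass is spread evenly over the four points
$$(v,t_i,c_i\pm\tfrac12),\qquad(v,t_i\pm\eta_i,0),$$
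labeled by $f_\theta$. We choose the constants $\eta_i>0$ by induction, starting from $\eta_1=1$.

With probability at least $1/2$, a sample of size $n_i=2^{i-2}$ avoids all stages from $i$ on. Condition on this event. The pair formed by $v$ and the output $\hat s$ is then independent of $(t_i,c_i)$, and its law depends only on $\eta_1,\dots,\eta_{i-1}$.

Write $g_j(t)=\hat s(v,t,j)$. Suppose that $\hat s$ places both positive points strictly above both negative points, for each of the three values of $c_i$. Then
$$g_0(t_i-\eta_i)<g_1(t_i)<g_2(t_i)<g_0(t_i+\eta_i).\tag{6}$$

The function $g_0$ is Lebesgue measurable, so $g_0(t+\eta)-g_0(t-\eta)\to0$ in measure on $[0,1]$ as $\eta\to0$. The gap $g_2(t)-g_1(t)$ does not depend on $\eta$. By bounded convergence, we can choose $\eta_i$ so that (6) has conditional probability at most $1/2$.

With conditional probability at least $1/6$, some pair of stage $i$ is then inverted or tied. Such a pair costs at least $4^{-i}/32$. Stage $i$ thus contributes at least $4^{-i}/384$ to the expected loss, on average over $\theta$, and never more than $4^{-i}$. The reverse Fatou lemma gives a realizable distribution with $\limsup_in_i^2\,\mathbb E L(\hat s_{n_i})>0$. ∎
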